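\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[Completing the Embedding Principle]{Completing the Embedding Principle for Deep Neural Networks}
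\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The embedding principle says that a critical point of a narrow neural network reappears in every wider network, whatever the training data are. Several constructions of such data-independent lifts are known, and they are known not to be exhaustive. This paper determines all lifts for fully connected networks of any depth. For tanh, logistic, erf and generic analytic activations, the classification holds at every parameter. For GELU and SiLU, it holds whenever the narrow network has no constant neuron and no pair of opposite neurons. If the narrow network is irreducible, the known compatible embeddings are complete up to sign flips and neurons placed at a critical point of the activation. We compute the exact dimension of the set of lifts, which for GELU and SiLU can far exceed the previous estimate. The main tool is an exact formula for the rank of the Fisher information at singular parameters, computed by a color refinement of the neurons followed by a recursion on pairs of neurons. We also determine the optimistic sample size of deep networks, for which the known upper bound had been proved tight only with one hidden layer.
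\end{abstract}

\maketitle

\section{Introduction}

A neural network is trained by following the gradient of a non-convex loss. The critical points of this loss determine where training can stop and where it slows down. Their location depends on the data. Part of the landscape, however, is organized by the architecture alone, because a wide network contains all narrower ones.

\textbf{Critical embeddings} make this precise. If a neuron is split into two copies that share its outgoing weights in a fixed ratio, then a critical point remains critical, for every dataset and every loss \cite{FA00}. The same holds if one adds a constant neuron with zero outgoing weights. These operations are used to explain plateaus in training and degenerate Hessians, and to count critical manifolds \cite{FYMT19,Simsek21,ZZLX21}. The resulting statement, that the landscape of a network contains the critical points of all narrower networks, is called the \emph{embedding principle}.

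\textbf{General compatible embeddings}, introduced by Zhang, Li, Zhang, Luo and Xu \cite{ZLZLX22}, contain both operations and all their compositions. When $k_\ell$ neurons are added to layer $\ell$, they lead to the estimate $\sum_\ell k_\ell+\sum_\ell k_\ell k_{\ell+1}$ for the dimension of the critical set that comes from one narrow critical point.

\textbf{Data-independent lifts} are the object that these constructions approximate. A wide parameter is a lift of a narrow one if it is critical on every dataset on which the narrow one is critical. Zhang, Zhang and Luo \cite{ZZL25} introduced this notion under the name of sample-independent lifted critical points, and showed by an example that the known embeddings miss some of them. This leaves the following problem open:
\begin{equation}\label{question}
\begin{aligned}
&\textit{Given a parameter of a deep network, which parameters of a wider}\\
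&\textit{network inherit its criticality on every dataset?}
\end{aligned}
\end{equation}

\textbf{The Fisher information} is the main obstacle. Problem \eqref{question} asks us to compare the Jacobians of two networks. A lift with extra neurons always has a singular Fisher matrix, so a criterion for full rank does not answer the question. One has to know every linear relation among the partial derivatives of the network.

\medskip
\paragraph{\textbf{Related works and our contributions}}
Fukumizu \cite{Fuk96} characterized the parameters with nonsingular Fisher matrix for one hidden layer, and Grohs and Tr\"odler \cite{GT26} recently extended the full-rank criterion to deep tanh networks. The identifiability of tanh networks from their function is studied in \cite{Sus92,Fef94,VB21}. Zhang, Zhang, Zhang and Bai \cite{ZZZB25} showed that the smallest Jacobian rank among the representations of a target is the least number of samples that permits its local linear recovery. They bounded this \emph{optimistic sample size} from above at every depth, and proved the bound tight for tanh networks with one hidden layer. Partitions of neurons with equal row and column sums are also known to give invariant manifolds of gradient descent \cite{Joudaki26}. Our contributions are as follows.
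\begin{itemize}
\item We give an exact formula for the Fisher rank of a deep network, including singular parameters (Theorem~\ref{thm:rank}).
\item We answer \eqref{question} by a necessary and sufficient condition that can be tested in cubic time (Theorem~\ref{thm:lifts} and Corollary~\ref{cor:test}).
\item For irreducible networks, we describe all lifts by explicit equations and compute their dimension (Theorem~\ref{thm:irreducible}). In particular, an embedding that works for all activations sends these networks only to compatible lifts (Corollary~\ref{cor:embedding}).
\item We prove that the upper bound of \cite{ZZZB25} is tight at every depth (Theorem~\ref{thm:optimistic}).
\end{itemize}
For tanh, logistic, erf and generic analytic activations, the rank formula, the classification of lifts and the optimistic sample size cover all parameters and all targets. For GELU and SiLU we exclude some degenerate narrow networks, as specified in each theorem. The wide network is always arbitrary.

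\section{Preliminaries and problem setup}\label{sec:prelim}

We consider fully connected networks with $L\geq1$ hidden layers:
\begin{equation}\label{eq:network}
h^0=x\in\bR^d,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell)\ \ (1\leq\ell\leq L),\qquad F_\theta(x)=z^{L+1}.
\end{equation}
The parameter is $\theta=(W^\ell,b^\ell)_{\ell=1}^{L+1}$. Layer $\ell$ has neuron set $V_\ell$ and width $n_\ell$. We write $z_v,h_v,b_v,W_{vu}$ for individual entries and regard $z_v,h_v$ as functions of $x$. A hidden neuron is \emph{constant} if $z_v$ is a constant function. Input neurons count as nonconstant. A second network $\theta'$ always has the same activation, depth, input dimension and output dimension, and its quantities carry a prime. The derivatives of $\sigma$ and of the gate $G$ below are also written with a prime.

\medskip
\paragraph{\textbf{Error signals and the tangent space}}
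The error signal of a non-input neuron $v$ is the function $\delta_v=\partial F_\theta/\partial b_v:\bR^d\to\bR^{n_{L+1}}$. For an output neuron it is the standard basis vector $e_v$, and for $u\in V_\ell$ with $1\leq\ell\leq L$,
\begin{equation}\label{eq:backprop}
\delta_u=\sigma'(z_u)\sum_{v\in V_{\ell+1}}W_{vu}\delta_v .
\end{equation}
Moreover, $\partial F_\theta/\partial W_{vu}=h_u\delta_v$. Put $D_\ell(\theta)=\spn\{\delta_v:v\in V_\ell\}$ and $D(\theta)=\sum_{\ell=1}^{L+1}D_\ell(\theta)$. Spans are over $\bR$ unless another field is named.

\begin{definition}[Tangent space and rank]
The tangent space at $\theta$ is
\[
T(\theta)=\spn\{\delta_v,\ h_u\delta_v:\ u\in V_{\ell-1},\ v\in V_\ell,\ 1\leq\ell\leq L+1\},
\]
and the rank of $\theta$ is $R(\theta)=\dim T(\theta)$.
\end{definition}

Our activations are real-analytic, and a nonzero analytic function vanishes only on a null set. Thus $R(\theta)$ is the rank of the Fisher matrix $\mathrm{E}_x[(\partial_\theta F_\theta)^\top\partial_\theta F_\theta]$ for every input law with a density for which this matrix is finite.

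\medskip
\paragraph{\textbf{Activation functions}}
A \emph{logistic gate} is a function $G(t)=1/(1+e^{-p(t)})$, where $p$ is an odd polynomial with positive derivative. A \emph{Gaussian gate} is the distribution function $G$ of a centered, nondegenerate normal law. Both satisfy $G(t)+G(-t)=1$.

\begin{definition}[Activations]\label{def:act}
Throughout the paper, $\sigma$ belongs to one of three families.
\begin{enumerate}[(a)]
\item \emph{Odd:} $\sigma=c\,(G-\frac12)$ for a gate $G$ and a constant $c\neq0$.
\item \emph{Gated:} $\sigma(t)=t\,G(t)$ for a gate $G$.
\item \emph{Generic:} $\sigma(t)=\sigma_0(t)+\sum_{n\geq0}\omega_nt^n/n!$. Here $\sigma_0:\bR\to\bR$ is any analytic function, and the $\omega_n$ are independent and uniform on $[-\epsilon,\epsilon]$ for some $\epsilon>0$. All statements hold on one event of probability one.
\end{enumerate}
\end{definition}

The odd family contains tanh and erf. It also covers the logistic function, since subtracting $\frac12$ from $\sigma$ amounts to a linear change of the biases. The gated family contains SiLU, GELU, and the usual sigmoid and tanh approximations of GELU. A gated activation satisfies
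\begin{equation}\label{eq:reflect}
\sigma(-t)=\sigma(t)-t,\qquad \sigma'(-t)=1-\sigma'(t).
\end{equation}
It has a critical point, because it vanishes at $0$ and tends to $0$ at $-\infty$.

\section{Lifting critical points to wider networks}\label{sec:lifting}

For a finite dataset $S=\{(x_i,y_i)\}$, let $\calL_S(\theta)=\frac12\sum_i\|F_\theta(x_i)-y_i\|^2$.

\begin{definition}[Lift]
The parameter $\theta'$ is a lift of $\theta$ if $\nabla\calL_S(\theta)=0$ implies $\nabla\calL_S(\theta')=0$ for every finite dataset $S$.
\end{definition}

We do not require $\theta'$ to have the same function or features as $\theta$, or to depend affinely on $\theta$. The following elementary observation removes the data from the problem.

\begin{lemma}\label{lem:criterion}
$\theta'$ is a lift of $\theta$ if and only if $F_{\theta'}=F_\theta$ and $T(\theta')\subset T(\theta)$.
\end{lemma}

\begin{proof}
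The parameter $\theta$ is critical for each one-point dataset $\{(x,F_\theta(x))\}$. If $\theta'$ is a lift, the gradient in its output bias therefore gives $F_{\theta'}(x)=F_\theta(x)$.

Now assume $F_{\theta'}=F_\theta$, and let $r_i=F_\theta(x_i)-y_i$. Either parameter is critical exactly when the functional $g\mapsto\sum_i\langle r_i,g(x_i)\rangle$ vanishes on its tangent space. The $x_i$ and $r_i$ are arbitrary, and point evaluations span the dual of the finite-dimensional space $T(\theta)+T(\theta')$. So $\theta'$ is a lift exactly when every functional that vanishes on $T(\theta)$ vanishes on $T(\theta')$.
\end{proof}

\noindent\textbf{Formal statement of Problem \eqref{question}:}
\textit{Given $\theta$, describe all $\theta'$ with $F_{\theta'}=F_\theta$ and $T(\theta')\subset T(\theta)$.}

\medskip
\paragraph{\textbf{Remark: Other losses}}
The gradient of any differentiable loss of the predictions is given by a functional of the same form. Hence a lift preserves criticality for all such losses at once.

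\section{Main results}\label{sec:main}

\subsection{Color refinement determines the Fisher rank}

Algorithm~\ref{alg} makes two passes over the weights. The forward pass colors each neuron by the sums of the weights that it receives from each earlier color. This is a one-directional, signed version of color refinement for matrices \cite{GKMS14}. The backward pass assigns a number $\Gamma(u,v)$ to each pair of non-input neurons. Its layer-by-layer linear algebra is in the spirit of identity testing for algebraic branching programs \cite{RS05}.

\begin{algorithm}[htb]
\caption{Color refinement and pair recursion}\label{alg}
\begin{algorithmic}[1]
\State Give each input neuron $u$ its own color and the sign $s_u=1$.
\For{$\ell=1,\dots,L+1$}
\State For $v\in V_\ell$, compute the \emph{signature} $a_v=(a_{v,0},(a_{v,A})_A)$, where $A$ ranges over the colors of $V_{\ell-1}$:
\[
a_{v,0}=b_v+\sum_{u\in V_{\ell-1}\text{ constant}}W_{vu}\sigma(t_u),\qquad a_{v,A}=\sum_{u\in A}s_uW_{vu}.
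\]
\If{$\ell\leq L$}
\State If all $a_{v,A}$ vanish, declare $v$ constant and set $t_v=a_{v,0}$, $\kappa_v=\sigma'(t_v)$.
\State Color the other neurons by their signatures, taken up to sign if $\sigma$ is odd, and set $\kappa_v=0$ for them.
\State Choose $s_v=\pm1$ so that $s_va_v$ is the same throughout each color, with $s_v=1$ unless $\sigma$ is odd.
\EndIf
\EndFor
\State Set $\Gamma(u,v)=\mathbf 1[u=v]$ for $u,v\in V_{L+1}$.
\For{$\ell=L,\dots,1$}
\State For $u\in V_\ell$ and $v$ in a later layer, set $\Gamma(u,v)=\Gamma(v,u)=\kappa_u\sum_{w\in V_{\ell+1}}W_{wu}\Gamma(w,v)$.
\State For $u,v\in V_\ell$, set
\[
\Gamma(u,v)=\big(\kappa_u\kappa_v+\mathbf 1[u,v\text{ have a common color}]\big)\sum_{w,\tilde w\in V_{\ell+1}}W_{wu}W_{\tilde wv}\Gamma(w,\tilde w).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Constant neurons have no color. Let $r_\ell$ be the number of colors in layer $\ell$, so that $r_0=d$. Let $\Gamma_\ell$ be the restriction of $\Gamma$ to $V_\ell\times V_\ell$. A \emph{mirror pair} consists of two colored neurons of one hidden layer with opposite signatures. For a gated activation, \eqref{eq:reflect} shows that such a pair can pass a signal through a layer unchanged.

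\begin{theorem}\label{thm:rank}
Let $\theta$ be any parameter, with no mirror pair if $\sigma$ is gated. Then
\[
R(\theta)=\rank\Gamma+\sum_{\ell=1}^{L+1}r_{\ell-1}\rank\Gamma_\ell .
\]
Moreover, $\rank\Gamma_\ell=\dim D_\ell(\theta)$ and $\rank\Gamma=\dim D(\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. It rests on an independence theorem proved in Appendix~\ref{app:indep}: the functions $\sigma(z)$ and $\sigma'(z)$ of distinct colors in a layer are linearly independent over a field that contains everything computed by earlier layers. Different sequences of colors along a path therefore cannot cancel, and $\Gamma$ is the Gram matrix of the error signals in a basis indexed by these sequences.

\subsection{Lifts copy features and recombine error signals}

We call a hidden neuron of $\theta'$ a \emph{copy} if its pre-activation equals that of a nonconstant neuron of $\theta$ in the same layer, up to sign when $\sigma$ is odd. Input neurons also count as copies.

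\begin{theorem}\label{thm:lifts}
Let $\theta,\theta'$ be any parameters. If $\sigma$ is gated, assume that $\theta$ has no mirror pair and no constant hidden neuron. If $F_\theta$ is nonconstant, then $\theta'$ is a lift of $\theta$ if and only if
\begin{enumerate}[(a)]
\item $F_{\theta'}=F_\theta$, and
\item for each $\ell=1,\dots,L+1$, every nonconstant neuron in $V'_{\ell-1}$ is a copy, and $D_\ell(\theta')\subset D_\ell(\theta)$.
\end{enumerate}
If $F_\theta$ is constant, then $\theta'$ is a lift if and only if (a) holds, $D(\theta')\subset D(\theta)$, and (b) holds for those $\ell$ for which $D_\ell(\theta')\neq0$ and $V'_{\ell-1}$ contains a nonconstant neuron.
\end{theorem}

Thus a lift of a nonconstant network cannot contain a new feature, even one with zero outgoing weights. The conditions can be read off from the weights. Let $\theta\ominus\theta'$ be the network that places the hidden layers of $\theta$ and $\theta'$ side by side, with shared inputs and zero weights between them, and outputs $F_\theta-F_{\theta'}$.

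\begin{corollary}\label{cor:test}
Let $\theta$ be as in Theorem~\ref{thm:lifts}, with $F_\theta$ nonconstant. Then $\theta'$ is a lift of $\theta$ if and only if Algorithm~\ref{alg}, run on $\theta\ominus\theta'$, finds zero output signatures, the same numbers $r_\ell$ and $\rank\Gamma_\ell$ as for $\theta$, and, if $\sigma$ is gated, no mirror pair.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lifts}.

\subsection{Compatible embeddings are complete up to signs and stalled neurons}

For a narrow network without redundant neurons, Theorem~\ref{thm:lifts} becomes a system of equations.

\begin{definition}[Irreducibility]
A parameter $\theta$ is irreducible if, for each $1\leq\ell\leq L$, the matrix $W^\ell$ has no zero row, $W^{\ell+1}$ has no zero column, and no two rows of $(W^\ell,b^\ell)$ are equal. If $\sigma$ is odd or gated, we also require that no two of these rows are opposite.
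\end{definition}

Almost every parameter is irreducible. To describe its lifts, we use the following data.

\begin{definition}[Splitting data]
Splitting data consist of the following objects for each hidden layer $\ell$:
\begin{itemize}
\item A matrix $P^\ell\in\{0,\pm1\}^{n'_\ell\times n_\ell}$ with at most one nonzero entry per row, and with no entry $-1$ unless $\sigma$ is odd. Neurons with a zero row are called \emph{null}.
\item A matrix $Q^\ell\in\bR^{n_\ell\times n'_\ell}$ that vanishes wherever $(P^\ell)^\top$ does.
\item A vector $t^\ell\in\bR^{n'_\ell}$ supported on the null neurons. A null neuron $v$ is \emph{stalled} if $\sigma'(t_v)=0$.
\end{itemize}
The vector $c^\ell$ has entries $\sigma(t_v)$ at null neurons and $0$ elsewhere. For $\ell\in\{0,L+1\}$ we set $P^\ell=Q^\ell=I$ and $t^\ell=c^\ell=0$.
\end{definition}

The matrix $P^\ell$ records which neuron each copy repeats, and $Q^\ell$ holds the splitting ratios.

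\begin{theorem}\label{thm:irreducible}
Let $\theta$ be irreducible. A parameter $\theta'$ is a lift of $\theta$ if and only if there are splitting data such that
\begin{align}
&W'^{\ell}P^{\ell-1}=P^\ell W^\ell,\qquad b'^{\ell}+W'^{\ell}c^{\ell-1}=P^\ell b^\ell+t^\ell &&(1\leq\ell\leq L+1),\label{eq:F}\\
&Q^{\ell+1}W'^{\ell+1}=W^{\ell+1}Q^\ell\ \text{ outside the columns of stalled neurons} &&(1\leq\ell\leq L).\label{eq:B}
\end{align}
For widths $n'_\ell=n_\ell+k_\ell$ with $k_\ell\geq0$ and $k_{L+1}=0$, the lifts form a countable union of analytic submanifolds. The largest of their dimensions is
\[
\sum_{\ell=1}^Lk_\ell(k_{\ell+1}+1)\quad\text{if $\sigma'$ has no zero},\qquad\qquad
\sum_{\ell=1}^Lk_\ell(k_{\ell+1}+n_{\ell+1})\quad\text{otherwise}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:irreducible}. Without signs and stalled neurons, \eqref{eq:F} and \eqref{eq:B} express the forward and backward compatibility of \cite{ZLZLX22}. We write these conditions for the weights themselves, and let biases absorb the outputs of null neurons. Their sufficiency is essentially due to that paper. What is new is their necessity, and with it the exact dimension. The estimate of \cite{ZLZLX22} is exact for tanh, logistic and erf. For GELU and SiLU it is too small by $\sum_\ell k_\ell(n_{\ell+1}-1)$, because a stalled neuron may have arbitrary outgoing weights. Such neurons are a smooth analogue of the inactive ReLU units in \cite{FYMT19}.

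A critical embedding in the sense of \cite{ZLZLX22} is an affine map that preserves outputs, representations and criticality for every activation. The last property alone forces compatibility.

\begin{corollary}\label{cor:embedding}
Let $\mathcal T$ be any map between two parameter spaces such that $\mathcal T(\theta)$ is a lift of $\theta$ for every analytic activation. For each irreducible $\theta$, the weights of $\theta'=\mathcal T(\theta)$ satisfy
\[
W'^{\ell}P^{\ell-1}=P^\ell W^\ell\quad(1\leq\ell\leq L+1),\qquad Q^{\ell+1}W'^{\ell+1}=W^{\ell+1}Q^\ell\quad(1\leq\ell\leq L)
\]
for some splitting data, possibly depending on $\theta$, in which every $P^\ell$ is a $0$--$1$ matrix.
\end{corollary}

\begin{proof}
Take a generic activation with $\sigma_0=\sinh$ and $\epsilon<\frac12$. Then $\sigma'(t)\geq\cosh t-\epsilon e^{|t|}>0$. So Theorem~\ref{thm:irreducible} applies with neither signs nor stalled neurons.
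\end{proof}

\subsection{Extra width does not change the optimistic sample size}

Fix an architecture and a function $f$ that it represents, and let
\[
O(f)=\min\{R(\theta'):F_{\theta'}=f\}.
\]
For scalar outputs, this is the optimistic sample size of \cite{ZZZB25}. That paper bounds $O(f)$ by the number of parameters of any narrower network that represents $f$.

\begin{theorem}\label{thm:optimistic}
Let $\theta$ be irreducible, with $M=\sum_{\ell=1}^{L+1}n_\ell(n_{\ell-1}+1)$ parameters.
\begin{enumerate}[(a)]
\item In every architecture of the same depth that represents $F_\theta$, we have $O(F_\theta)=M$.
\item If $\sigma$ is odd or generic, the minimum is attained exactly at the lifts of $\theta$.
\item If $\sigma$ is odd or generic, every nonconstant network function has an irreducible representation of the same depth.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:optimistic}. For a constant target, setting all weights to zero gives $O(f)=n_{L+1}$. Hence $O(f)$ is determined for every representable target when $\sigma$ is odd or generic.

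\subsection{Practical insights}

Networks are often widened during training in a way that preserves their function. The purpose is to create new descent directions. A lift creates none, so gradient descent that has stopped in the narrow network remains stopped after such a widening. For odd and generic activations and irreducible $\theta$, the proof of Theorem~\ref{thm:optimistic} shows that every function-preserving widening satisfies $T(\theta)\subset T(\theta')$. The number of new directions is then exactly $R(\theta')-M$, which Theorem~\ref{thm:rank} computes without data.

\medskip
\paragraph{\textbf{Complexity of the test}}
For $N$ neurons in total, Algorithm~\ref{alg} and the rank computations use $\mathcal O(N^3)$ exact arithmetic operations and comparisons. They evaluate $\sigma$ and $\sigma'$ only at the constant neurons. The Fisher matrix itself can have $\Theta(N^4)$ entries, each of which is an integral.

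\section{Worked examples}\label{sec:examples}

\paragraph{\textbf{One function, two ranks}}
Let $\sigma=\tanh$, $d=n_3=1$ and $L=2$, and set all biases to zero. Give every first-layer neuron the pre-activation $x$. Let $W^2$ have two rows, with sums $1$ and $2$, and let $W^3=(1,1)$. All these networks compute
\[
f(x)=\tanh(\tanh x)+\tanh(2\tanh x).
\]
Algorithm~\ref{alg} gives $(r_0,r_1,r_2)=(1,1,2)$ and a block-diagonal $\Gamma$, with $\Gamma_3=1$, $\Gamma_2=I_2$ and $\Gamma_1=(W^2)^\top W^2$. Hence
\[
R(\theta)=7+2\rank W^2 .
\]
The irreducible representation has $W^2=(1,2)^\top$ and $9$ parameters. Its lifts in this family are exactly the networks with $\rank W^2=1$.

\medskip
\paragraph{\textbf{A lift that is not compatible}}
In the same family, take
\[
W^2=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad W'^2=\begin{pmatrix}2&-2&1\\1&2&-1\end{pmatrix}.
\]
The columns of $W^2$ span $\bR^2$, so $D_1(\theta')\subset D_1(\theta)$, and $\theta'$ is a lift of $\theta$ by Theorem~\ref{thm:lifts}. No column of $W'^2$ is parallel to a column of $W^2$ or to $(1,2)^\top$. So no first-layer error signal of $\theta'$ is a multiple of one in $\theta$ or in the irreducible network, as compatibility would require. Irreducibility therefore cannot be dropped from Theorem~\ref{thm:irreducible}.

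\medskip
\paragraph{\textbf{One extra neuron}}
Add one neuron to layer $\ell$ of an irreducible network. For tanh, the lifts form a union of curves. For GELU, give the new neuron zero incoming weights and a bias at which GELU is minimal. Its outgoing weights are then arbitrary, provided that the next biases are corrected. This gives an $n_{\ell+1}$-dimensional family of lifts.

\section{Conclusion}

We have classified the critical points that a wider fully connected network inherits on every dataset. For a nonconstant network, they are obtained by copying features, adding constant neurons and recombining error signals within each layer. The same analysis gives the Fisher rank at singular parameters and the optimistic sample size at every depth.

Some cases remain open. For GELU and SiLU, we do not classify the lifts of narrow networks with mirror pairs or constant neurons. ReLU and softplus are outside our three families. Finally, a wide network also has critical points that exist only for particular datasets \cite{ZZL25}, and our results do not describe those.

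\begin{thebibliography}{99}

\bibitem{Ax71} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. 93 (1971), 252--268.

\bibitem{Fef94} C. Fefferman, \emph{Reconstructing a neural net from its output}, Rev. Mat. Iberoamericana 10 (1994), 507--555.

\bibitem{Fuk96} K. Fukumizu, \emph{A regularity condition of the information matrix of a multilayer perceptron network}, Neural Networks 9 (1996), 871--879.

\bibitem{FA00} K. Fukumizu and S. Amari, \emph{Local minima and plateaus in hierarchical structures of multilayer perceptrons}, Neural Networks 13 (2000), 317--327.

\bibitem{FYMT19} K. Fukumizu, S. Yamaguchi, Y. Mototake, and M. Tanaka, \emph{Semi-flat minima and saddle points by embedding neural networks to overparameterization}, NeurIPS, 2019.

\bibitem{GKMS14} M. Grohe, K. Kersting, M. Mladenov, and E. Selman, \emph{Dimension reduction via colour refinement}, ESA, 2014.

\bibitem{GT26} P. Grohs and M. Tr\"odler, \emph{Full rank and stable sampling of tanh networks}, arXiv:2611.25867, 2026.

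\bibitem{Joudaki26} A. Joudaki, G. Lanzillotta, M. Samragh Razlighi, I. Mirzadeh, K. Alizadeh, T. Hofmann, M. Farajtabar, and F. Faghri, \emph{Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity}, ICLR, 2026.

\bibitem{Kol68} E. R. Kolchin, \emph{Algebraic groups and algebraic dependence}, Amer. J. Math. 90 (1968), 1151--1164.

\bibitem{RS05} R. Raz and A. Shpilka, \emph{Deterministic polynomial identity testing in non-commutative models}, Comput. Complexity 14 (2005), 1--19.

\bibitem{Ros72} M. Rosenlicht, \emph{Integration in finite terms}, Amer. Math. Monthly 79 (1972), 963--972.

\bibitem{Simsek21} B. \c{S}im\c{s}ek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner, and J. Brea, \emph{Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances}, ICML, 2021.

\bibitem{Sus92} H. J. Sussmann, \emph{Uniqueness of the weights for minimal feedforward nets with a given input-output map}, Neural Networks 5 (1992), 589--593.

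\bibitem{VB21} V. Vla\v{c}i\'c and H. B\"olcskei, \emph{Affine symmetries and neural network identifiability}, Adv. Math. 376 (2021), 107485.

\bibitem{ZZL25} L. Zhang, Y. Zhang, and T. Luo, \emph{Uncovering critical sets of deep neural networks via sample-independent critical lifting}, arXiv preprint, 2025.

\bibitem{ZLZLX22} Y. Zhang, Y. Li, Z. Zhang, T. Luo, and Z.-Q. J. Xu, \emph{Embedding principle: A hierarchical structure of loss landscape of deep neural networks}, J. Mach. Learn. 1 (2022); arXiv:2111.15527.

\bibitem{ZZZB25} Y. Zhang, L. Zhang, Z. Zhang, and Z. Bai, \emph{Local linear recovery guarantee of deep neural networks at overparameterization}, J. Mach. Learn. Res. 26 (2025).

\bibitem{ZZLX21} Y. Zhang, Z. Zhang, T. Luo, and Z.-Q. J. Xu, \emph{Embedding principle of loss landscape of deep neural networks}, NeurIPS, 2021.

\end{thebibliography}

\appendix

\section{Linear independence of neurons and their derivatives}\label{app:indep}

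Let $\calA$ be the ring of real-analytic functions on $\bR^d$. It is an integral domain. Let $\calM$ be its field of fractions, with the derivations $\partial_j=\partial/\partial x_j$. An element of $\calM$ that is killed by all $\partial_j$ is a real constant.

\begin{definition}[Levels]
Let $\calZ_0=\bR$, let $\calZ_1$ be the space of affine functions, and put
\[
\calZ_{\ell+1}=\calZ_\ell+\spn\{\sigma(z):z\in\calZ_\ell\}\qquad(\ell\geq1).
\]
A function has level $\ell\geq1$ if it lies in $\calZ_\ell\setminus\calZ_{\ell-1}$. For generic $\sigma$, let $Y_\ell$ be the set of all functions of level $\ell$. For odd or gated $\sigma$, let $Y_\ell$ contain exactly one member of each pair $\pm z$ of such functions.
\end{definition}

The pre-activations in layer $\ell$ of any network lie in $\calZ_\ell$. By oddness or \eqref{eq:reflect}, where these apply, every $z\in\calZ_{\ell+1}$ can be written as a finite sum
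\begin{equation}\label{eq:expand}
z=z_0+\sum_{y\in Y_\ell}\gamma_y\sigma(y),\qquad z_0\in\calZ_\ell,\quad\gamma_y\in\bR .
\end{equation}
If $z$ has level $\ell+1$, then some $\gamma_y$ is nonzero.

\begin{theorem}\label{thm:indep}
There are subfields $\bR=\bK_0\subset\bK_1\subset\cdots$ of $\calM$ such that, for every $\ell\geq1$ and every choice of $Y_\ell$:
\begin{enumerate}[(a)]
\item $\calZ_\ell\subset\bK_\ell$, and $\sigma(z),\sigma'(z)\in\bK_{\ell+1}$ for all $z\in\calZ_\ell$.
\item The functions $1$ and $\sigma(y),\sigma'(y)$, for $y\in Y_\ell$, are linearly independent over $\bK_\ell$.
\end{enumerate}
\end{theorem}

In each case below, $\bK_1=\bR(x_1,\dots,x_d)$, and (a) is immediate from the construction. Suppose $\sigma$ is odd or gated and $0\neq y\in\calZ_\ell$. Then $1,\sigma(y),\sigma'(y)$ span the same $\bK_\ell$-space as $1,G(y),G'(y)$, and this space is unchanged when $y$ is replaced by $-y$. So we may prove (b) with $G$ in place of $\sigma$, and with any convenient signs.

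\subsection{Logistic gates}

We use the following case of Ax's theorem.

\begin{theorem}[{\cite[Theorem 3]{Ax71}}]\label{thm:ax}
If $f_1,\dots,f_n\in\calA$ are linearly independent over $\bQ$ modulo $\bR$, then $\bR(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+\rank(\partial_jf_i)$ over $\bR$, the rank being taken over $\calM$.
\end{theorem}

Define $\bK_{\ell+1}=\bK_\ell(e^f:f\in\bK_\ell\cap\calA)$ for $\ell\geq1$.

\begin{lemma}\label{lem:exp}
Let $\ell\geq1$. If $f_1,\dots,f_m\in\bK_\ell\cap\calA$ are linearly independent over $\bQ$ modulo $\bK_{\ell-1}$, then $e^{f_1},\dots,e^{f_m}$ are algebraically independent over $\bK_\ell$. Moreover, $\bK_{\ell-1}$ is algebraically closed in $\bK_\ell$.
\end{lemma}

\begin{proof}
Let $\Omega\subset\bK_\ell$ be a finite set that contains the $f_i$. Its elements are rational in $x$ and in the exponentials of finitely many elements of $\bK_{\ell-1}\cap\calA$. Express these exponents in the same way, and continue down the tower. Among all exponents obtained, choose a maximal family $g_1,\dots,g_n$ that is $\bQ$-independent modulo $\bR$. Then the elements of $\Omega$ and the $g_i$ are algebraic over $\bF=\bR(x,e^{g_1},\dots,e^{g_n})$, whose transcendence degree is at most $d+n$.

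The $f_i$ and $g_i$ together are $\bQ$-independent modulo $\bR$. Since $\bR$ is uncountable, we can add a basis $\lambda_1,\dots,\lambda_d$ of the linear forms on $\bR^d$ without losing this property. By Theorem~\ref{thm:ax}, the field $\bF(e^{f_1},\dots,e^{f_m},e^{\lambda_1},\dots,e^{\lambda_d})$ has transcendence degree at least $n+m+2d$ over $\bR$, and hence at least $m+d$ over $\bF$. So the $e^{f_i}$ are algebraically independent over $\bF$, and therefore over $\bF(\Omega)$. As $\Omega$ is arbitrary, the first claim follows.

For any finitely many $f_i\in\bK_\ell\cap\calA$, the group that they generate modulo $\bK_{\ell-1}$ is free abelian. Choose integer combinations $\phi_1,\dots,\phi_r$ of the $f_i$ that represent a basis. Then
\begin{equation}\label{eq:lattice}
f_i=\sum_{j=1}^r m_{ij}\phi_j+\psi_i,\qquad m_{ij}\in\bZ,\quad \psi_i\in\bK_{\ell-1}\cap\calA .
\end{equation}
Here $e^{\psi_i}\in\bK_\ell$, and the $e^{\phi_j}$ are algebraically independent over $\bK_\ell$. So every element of $\bK_{\ell+1}$ lies in a purely transcendental extension of $\bK_\ell$. The same holds for $\bK_1$ over $\bK_0$. This proves the second claim.
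\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep} for logistic gates]
We use induction on $\ell$. Let $y_1,\dots,y_m\in Y_\ell$ be distinct. We have $y_i\notin\bK_{\ell-1}$: this is clear for $\ell=1$, and otherwise follows from \eqref{eq:expand} and the induction hypothesis. By Lemma~\ref{lem:exp}, $f_i=p(y_i)\notin\bK_{\ell-1}$. Since $p$ is odd and injective, no two of the $f_i$ are equal or opposite.

Write the $f_i$ as in \eqref{eq:lattice}. The vectors $m_i=(m_{ij})_j$ are nonzero. Choose $\nu\in\bZ^r$ such that $\langle\nu,\cdot\rangle$ is injective on $\{0,\pm m_1,\dots,\pm m_m\}$. After changing signs of the $y_i$, we may assume that $N_i=\langle\nu,m_i\rangle>0$. The pairs $(N_i,\psi_i)$ are then distinct.

Put $S_i=1/(1+e^{f_i})=1-G(y_i)$. Since $G'=p'G(1-G)$, it suffices to rule out a nontrivial relation
\[
\alpha_0+\sum_i(\alpha_iS_i+\beta_iS_i^2)=0,\qquad\alpha_i,\beta_i\in\bK_\ell .
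\]
The $e^{\phi_j}$ are algebraically independent over $\bK_\ell$, so we may substitute $X^{\nu_j}$ for $e^{\phi_j}$. This gives the same relation in $\bK_\ell(X)$, with $S_i=1/(1+e^{\psi_i}X^{N_i})$.

Among the indices with $(\alpha_i,\beta_i)\neq(0,0)$, choose $i$ with $N_i$ largest. The element
\[
X_0=e^{-\psi_i/N_i}\,e^{\pi\sqrt{-1}/N_i}\in\bK_\ell(\sqrt{-1})
\]
is a simple pole of $S_i$. For another index $j$ in the relation, $e^{\psi_j}X_0^{N_j}$ is a positive function times $e^{\pi\sqrt{-1}N_j/N_i}$. As $0<N_j\leq N_i$, it equals $-1$ only if $(N_j,\psi_j)=(N_i,\psi_i)$. So no other term has a pole at $X_0$. This forces $\beta_i=\alpha_i=0$, a contradiction.
\end{proof}

\subsection{Gaussian gates}

Here $G'(t)$ is a constant multiple of $e^{-at^2}$ for some $a>0$. The argument uses standard techniques from integration in finite terms \cite{Ros72} and the following case of the Kolchin--Ostrowski theorem.

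\begin{theorem}[\cite{Kol68}]\label{thm:ostrowski}
Let $\bR\subset\bE\subset\calM$ be a field closed under all $\partial_j$. Let $\tau_1,\dots,\tau_m\in\calM$ have all their partial derivatives in $\bE$. If they are algebraically dependent over $\bE$, then some nontrivial real linear combination of them lies in $\bE$.
\end{theorem}

For $\ell\geq1$ define
\[
\bE_\ell=\bK_\ell(G'(y):y\in Y_\ell),\qquad\bK_{\ell+1}=\bE_\ell(G(y):y\in Y_\ell),
\]
and put $\bE_0=\bR$. These fields are closed under all $\partial_j$. Let $U_\ell$ be the multiplicative group generated by the $G'(y)$, $y\in Y_\ell$. Let $\calE_\ell$ be its $\bK_\ell$-span, a ring with field of fractions $\bE_\ell$. For $\mu\in U_\ell$, each $\partial_j$ maps the line $\bK_\ell\mu$ into itself.

\begin{lemma}\label{lem:diff}
The following hold.
\begin{enumerate}[(a)]
\item $\calE_\ell$ is the direct sum of the distinct lines $\bK_\ell\mu$, $\mu\in U_\ell$.
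\item If $\rho\in\bE_\ell$ and $\partial_j\rho\in\calE_\ell+\calE_\ell\rho$ for all $j$, then $\rho\in\calE_\ell$.
\item Let $\bR\subset\bF\subset\calM$ be a field closed under all $\partial_j$, and let $\tau\in\calM$ be transcendental over $\bF$ with all $\partial_j\tau\in\bF$. Then the $\partial_j$ preserve $\bF[\tau]$ and do not raise degrees. If $\rho\in\bF(\tau)$ has order $n\neq0$ at an irreducible polynomial, then some $\partial_j\rho$ has order $n-1$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a shortest vanishing sum of nonzero elements of distinct lines, and divide it by one of its terms. Applying $\partial_j$ gives a shorter sum, so all terms have zero derivatives. They are then all real constants and lie on one line, a contradiction.

(b) The ideal $J=\{f\in\calE_\ell:f\rho\in\calE_\ell\}$ is nonzero. It is closed under $\partial_j$, since $(\partial_jf)\rho=\partial_j(f\rho)-f\partial_j\rho$. Take a nonzero $f\in J$ with the fewest components in (a). The nonzero components are units, so we may assume that one of them is $1$. Each $\partial_jf$ has fewer components and must vanish. Hence $f$ is a nonzero constant and $1\in J$.

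(c) The first claim is clear. A monic irreducible $\Pi\in\bF[\tau]$ is not a real constant, so $\partial_j\Pi\neq0$ for some $j$. This derivative has smaller degree than $\Pi$ and is thus not divisible by $\Pi$. Now differentiate $\rho=\Pi^n\tilde\rho$, where $\tilde\rho$ has order zero at $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep} for Gaussian gates]
We prove two statements by induction on $\ell$.
\begin{itemize}
\item[$(\mathrm I_\ell)$] Let $z\in Y_\ell$, $y\in(Y_\ell\setminus\{z\})\cup\{0\}$ and $c\in\bR\setminus\{0\}$. Then $e^{c(z^2-y^2)}\notin\bK_\ell$.
\item[$(\mathrm{II}_\ell)$] The $G(y)$, $y\in Y_\ell$, are algebraically independent over $\bE_\ell$.
\end{itemize}
By $(\mathrm I_\ell)$, the functions $1$ and $G'(y)$, $y\in Y_\ell$, lie on distinct lines. With Lemma~\ref{lem:diff}(a) and $(\mathrm{II}_\ell)$, this proves the theorem.

By the induction hypothesis, $\bK_\ell$ is a purely transcendental extension of $\bE_{\ell-1}$. Its \emph{variables} are the $x_j$ if $\ell=1$, and the $G(w)$, $w\in Y_{\ell-1}$, if $\ell\geq2$. All their derivatives lie in $\bE_{\ell-1}$. So Lemma~\ref{lem:diff}(c) applies to each variable $\tau$, with $\bF$ generated by $\bE_{\ell-1}$ and the other variables. By \eqref{eq:expand}, or directly if $\ell=1$, a function of level $\ell$ is a polynomial of degree exactly one in the variables, with coefficients in $\bK_{\ell-1}$.

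\smallskip
\noindent\textbf{Proof of $(\mathrm I_\ell)$.}
The polynomial $q=c(z-y)(z+y)$ has positive degree, since the two factors are nonzero and their sum has degree one. Suppose $\rho=e^q\in\bK_\ell$. We have $\partial_j\rho=\rho\,\partial_jq$, and $\partial_jq$ is a polynomial in the variables. By Lemma~\ref{lem:diff}(c), $\rho$ has no zero or pole in any variable. Hence $\rho\in\bE_{\ell-1}$. For $\ell=1$ this makes $q$ constant, a contradiction.

Let $\ell\geq2$. Then $\partial_jq=\partial_j\rho/\rho\in\bE_{\ell-1}$. The formal derivative $\partial/\partial\tau$ in a variable commutes with every $\partial_j$, as one checks on $\bE_{\ell-1}$ and on the variables. So $\partial q/\partial\tau$ is killed by all $\partial_j$ and is a real constant. Therefore
\[
q=q_0+\sum_{w\in Y_{\ell-1}}c_wG(w),\qquad q_0\in\bK_{\ell-1},\quad c_w\in\bR,
\]
with $c_{w_1}\neq0$ for some $w_1$. It follows that $\partial_jq\in\calE_{\ell-1}$, and Lemma~\ref{lem:diff}(b) gives $\rho\in\calE_{\ell-1}$.

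By $(\mathrm I_{\ell-1})$, the class of $G'(w_1)$ has infinite order in $U_{\ell-1}/(U_{\ell-1}\cap\bK_{\ell-1})$. So some homomorphism from this abelian group to $\bQ$ sends it to $1$. By Lemma~\ref{lem:diff}(a), this homomorphism grades the domain $\calE_{\ell-1}$, and the $\partial_j$ preserve the grading. Choose $j$ with $\partial_jw_1\neq0$. By $(\mathrm I_{\ell-1})$, the term $c_{w_1}(\partial_jw_1)G'(w_1)$ is a nonzero component of $\partial_jq$, so $\partial_jq$ has top degree at least $1$. Then $\rho\,\partial_jq$ has larger top degree than $\rho$ and cannot equal $\partial_j\rho$.

\smallskip
\noindent\textbf{Proof of $(\mathrm{II}_\ell)$.}
Otherwise Theorem~\ref{thm:ostrowski} gives a finite sum $\rho=\sum_{y\in Y_\ell}c_yG(y)\in\bE_\ell$, with real $c_y$ and some $c_z\neq0$. By Lemma~\ref{lem:diff}(b), $\rho\in\calE_\ell$. Let $rG'(z)$, with $r\in\bK_\ell$, be its component on the line of $G'(z)$. Comparing the components of $\partial_j\rho$ on this line, and using $(\mathrm I_\ell)$, we obtain
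\begin{equation}\label{eq:risch}
\partial_jr-2az(\partial_jz)\,r=c_z\,\partial_jz\qquad\text{for all }j .
\end{equation}
Let $\tau$ be a variable that occurs in $z$. By Lemma~\ref{lem:diff}(c) and \eqref{eq:risch}, $r$ has no pole, so $r\in\bF[\tau]$. Choose $j$ with $\partial_jz\neq0$. Then $r\neq0$, and $z(\partial_jz)r$ has degree $1+\deg\partial_jz+\deg r$ in $\tau$. This exceeds the degrees of the other two terms in \eqref{eq:risch}, a contradiction.
\end{proof}

\subsection{Generic activations}

\begin{proof}[Proof of Theorem~\ref{thm:indep} for generic activations]
Put $\bK_{\ell+1}=\bK_\ell(\sigma(z),\sigma'(z):z\in\calZ_\ell)$. It suffices to show that, almost surely, the functions $\sigma(z),\sigma'(z)$, for all nonconstant $z\in\bigcup_\ell\calZ_\ell$, are algebraically independent over $\bK_1$.

Suppose there is a relation. After adding functions of lower level, we obtain distinct nonconstant functions $z_1,\dots,z_m$, affine maps $\lambda_i$ and a nonzero polynomial $\Pi$ with
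\[
z_i=\lambda_i\big(x,\sigma(z_1),\dots,\sigma(z_{i-1})\big),\qquad\Pi\big(x,(\sigma(z_i),\sigma'(z_i))_{i\leq m}\big)=0 .
\]
Fix $d$, $m$ and a bound on $\deg\Pi$. Let $N-1$ be the total number of coefficients of $\Pi$ and the $\lambda_i$. By analyticity, there are points $x^1,\dots,x^N\in\bQ^d$ such that no $\Pi(x^j,\cdot)$ is the zero polynomial and the $mN$ numbers $z_i(x^j)$ are distinct. Fix these points too. There are countably many such choices, so we need only show that each has probability zero.

Consider all tuples $(\lambda,\Pi,(\alpha_{ij},\beta_{ij})_{i\leq m,j\leq N})$ for which
\begin{itemize}
\item $\Pi(x^j,\cdot)$ is nonzero and vanishes at $(\alpha_{ij},\beta_{ij})_{i\leq m}$, for every $j$;
\item the numbers $t_{ij}=\lambda_i(x^j,\alpha_{1j},\dots,\alpha_{i-1,j})$ are distinct.
\end{itemize}
They form a semialgebraic set $\Sigma$ of dimension at most $N-1+N(2m-1)=2mN-1$. A relation gives a point of $\Sigma$ with $\sigma(t_{ij})=\alpha_{ij}$ and $\sigma'(t_{ij})=\beta_{ij}$. The existence of such a point is a measurable event, since $\Sigma$ is a countable union of compact sets.

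Condition on the $\omega_n$ with $n\geq2mN$. By Hermite interpolation at the nodes $t_{ij}$, the above equations determine $(\omega_0,\dots,\omega_{2mN-1})$ as a smooth function of the point of $\Sigma$. The image of $\Sigma$ in $\bR^{2mN}$ is a null set, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Put $\calB_0=\{x_1,\dots,x_d\}$ and $\calB_\ell=\{\sigma(y):y\in Y_\ell\}$ for $\ell\geq1$. By \eqref{eq:expand} and Theorem~\ref{thm:indep}, the set $\{1\}\cup\calB_0\cup\dots\cup\calB_{\ell-1}$ is a basis of $\calZ_\ell$. For $1\leq\ell\leq L+1$, let $\calP_\ell$ be the span of the \emph{path monomials}
\[
e_v\prod_{j\in J}\sigma'(y_j),\qquad v\in V_{L+1},\quad J\subset\{\ell,\dots,L\},\quad y_j\in Y_j .
\]

\begin{lemma}\label{lem:direct}
The path monomials are linearly independent, and the sum
\begin{equation}\label{eq:ambient}
\calP_1\oplus\bigoplus_{\ell=1}^{L+1}\ \bigoplus_{\eta\in\calB_{\ell-1}}\eta\,\calP_\ell
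\end{equation}
is direct.
\end{lemma}

\begin{proof}
It suffices to show that the products $\mu_0\mu_1\cdots\mu_L$ are linearly independent, where $\mu_0\in\{1\}\cup\calB_0$ and $\mu_j\in\{1\}\cup\{\sigma(y),\sigma'(y):y\in Y_j\}$ for $j\geq1$. Group a linear relation by $\mu_L$. The coefficients lie in $\bK_L$, so they vanish by Theorem~\ref{thm:indep}. Repeat with $\mu_{L-1},\dots,\mu_1$, and finally use the independence of $1,x_1,\dots,x_d$.
\end{proof}

\begin{lemma}\label{lem:colors}
Let $\theta$ be as in Theorem~\ref{thm:rank}. The neurons declared constant by Algorithm~\ref{alg} have $z_v=t_v$. For a suitable choice of the sets $Y_\ell$, the colors $A$ of hidden layer $\ell$ correspond to distinct $z_A\in Y_\ell$ with $z_v=s_vz_A$ for all $v\in A$. If $\sigma$ is odd or generic, the sets $Y_\ell$ may be prescribed in advance, by choosing the signs in the algorithm accordingly.
\end{lemma}

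\begin{proof}
Write $h_A=\sigma(z_A)$ for a hidden color, and $h_A=x_u$ for an input color $A=\{u\}$. If the claim holds below layer $\ell$, then for $v\in V_\ell$,
\begin{equation}\label{eq:signature}
z_v=a_{v,0}+\sum_Aa_{v,A}h_A ,
\end{equation}
where the $h_A$ are distinct elements of $\calB_{\ell-1}$. Hence $z_v$ is constant if all $a_{v,A}$ vanish, and has level $\ell$ otherwise. Also, $z_u=\pm z_v$ exactly when $a_u=\pm a_v$. For odd $\sigma$, choose the overall sign of each color so that $z_A\in Y_\ell$. For generic $\sigma$ this is automatic. For gated $\sigma$, no two of the $z_A$ are opposite, so $Y_\ell$ can be chosen to contain them all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For a hidden neuron $u$, the function $\sigma'(z_u)$ equals $\kappa_u$ if $u$ is constant, and $\sigma'(z_A)$ if $u$ has color $A$. Here we use that $\sigma'$ is even when $\sigma$ is odd. So \eqref{eq:backprop} gives $D_\ell(\theta)\subset\calP_\ell$. Similarly, $h_u$ is a constant or $\pm h_A$. Lemma~\ref{lem:direct} now yields
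\begin{equation}\label{eq:decomp}
T(\theta)=D(\theta)\oplus\bigoplus_{\ell=1}^{L+1}\ \bigoplus_{A\text{ color of }V_{\ell-1}}h_A\,D_\ell(\theta),
\end{equation}
with each summand inside the corresponding summand of \eqref{eq:ambient}. Therefore
\[
R(\theta)=\dim D(\theta)+\sum_{\ell=1}^{L+1}r_{\ell-1}\dim D_\ell(\theta).
\]

It remains to show that $\Gamma$ is the Gram matrix of the $\delta_v$ for the inner product on $\calP_1$ that makes the path monomials orthonormal. This is clear on the output layer. For $1\leq\ell\leq L$, the decomposition
\[
\calP_\ell=\calP_{\ell+1}\oplus\bigoplus_{y\in Y_\ell}\sigma'(y)\calP_{\ell+1}
\]
is orthogonal, and multiplication by $\sigma'(y)$ is an isometry on $\calP_{\ell+1}$. For $u\in V_\ell$, write $\delta_u=\sigma'(z_u)g_u$ with $g_u=\sum_wW_{wu}\delta_w\in\calP_{\ell+1}$. If $v$ lies in a later layer, then $\langle\delta_u,\delta_v\rangle=\kappa_u\langle g_u,\delta_v\rangle$. If $v\in V_\ell$, then
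\[
\langle\delta_u,\delta_v\rangle=\big(\kappa_u\kappa_v+\mathbf 1[u,v\text{ have a common color}]\big)\langle g_u,g_v\rangle .
\]
These are the recursions of Algorithm~\ref{alg}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lifts}}\label{app:lifts}

\begin{proof}[Proof of Theorem~\ref{thm:lifts}]
Call $\ell$ \emph{relevant} if $D_\ell(\theta')\neq0$ and $V'_{\ell-1}$ contains a nonconstant neuron. We show that $T(\theta')\subset T(\theta)$ is equivalent to
\begin{equation}\label{eq:general}
D(\theta')\subset D(\theta),\quad\text{and condition (b) holds for all relevant }\ell .
\end{equation}
With Lemma~\ref{lem:criterion}, this proves the theorem. Indeed, suppose $F_{\theta'}$ is nonconstant. Then each of the layers $0,\dots,L$ contains a nonconstant neuron. Each $D_\ell(\theta')$ is nonzero, since $\partial_jF_{\theta'}=\sum_{v\in V'_\ell}\delta'_v\,\partial_jz'_v$. So all $\ell$ are relevant, and the first inclusion in \eqref{eq:general} follows from (b).

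\smallskip
\noindent\textbf{Sufficiency.}
Assume \eqref{eq:general}. Each $\delta'_v$ lies in $D(\theta)$. A product $h'_u\delta'_v$ with $v\in V'_\ell$ is either a constant multiple of $\delta'_v$ or an element of $h_pD_\ell(\theta)$ for some $p\in V_{\ell-1}$. Hence $T(\theta')\subset T(\theta)$.

\smallskip
\noindent\textbf{Necessity for odd and generic activations.}
By Lemma~\ref{lem:colors}, the decomposition \eqref{eq:decomp} holds for both networks with the same sets $Y_\ell$. An inclusion $T(\theta')\subset T(\theta)$ must hold in each summand of \eqref{eq:ambient}. The summand $\calP_1$ gives $D(\theta')\subset D(\theta)$. For a relevant $\ell$ and a nonconstant $u\in V'_{\ell-1}$, write $h'_u=\pm\eta$ with $\eta\in\calB_{\ell-1}$. The nonzero space $\eta D_\ell(\theta')$ lies in $T(\theta)$. So $\eta=h_A$ for a color $A$ of $V_{\ell-1}$, and $D_\ell(\theta')\subset D_\ell(\theta)$.

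\smallskip
\noindent\textbf{Necessity for gated activations.}
Now $\theta'$ may have mirror pairs, so \eqref{eq:decomp} is available only for $\theta$. Choose the $Y_\ell$ for $\theta$ as in Lemma~\ref{lem:colors}, and assume $T(\theta')\subset T(\theta)$. By \eqref{eq:backprop}, the indices with $D_\ell(\theta')\neq0$ form an interval that ends at $L+1$. We go down this interval. The induction hypothesis is that all nonconstant hidden neurons of $\theta'$ in layers $\geq\ell$ are copies. It implies $D_\ell(\theta')\subset\calP_\ell$.

Fix $0\neq\delta\in D_\ell(\theta')$. Let $u\in V'_{\ell-1}$ be nonconstant, and expand $h'_u$ in the basis $\{1\}\cup\calB_0\cup\dots\cup\calB_{\ell-1}$. Suppose that $\eta\in\calB_{j-1}$ occurs in this expansion, where $j\leq\ell$. The component of $h'_u\delta\in T(\theta)$ in $\eta\calP_j$ is a nonzero multiple of $\eta\delta$. By \eqref{eq:decomp}, $\eta=h_A$ for a color $A$ of $V_{j-1}$, and $\delta\in D_j(\theta)$.

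If $j<\ell$, then every path monomial in an element of $D_j(\theta)$ has a factor $\sigma'(y)$ with $y\in Y_j$, because $\theta$ has no constant hidden neuron. This contradicts $0\neq\delta\in\calP_\ell$. So $j=\ell$, and $h'_u$ is an affine combination of the $h_A$ of layer $\ell-1$. At least one of them occurs, so $\delta\in D_\ell(\theta)$.

If $\ell\geq2$, let $i\leq\ell-1$ be the level of $y=z'_u$. If $-y\in Y_i$, then $h'_u=\sigma(-y)+y$ involves an element of $\calB_{i-1}$, which we have just excluded. So $y\in Y_i$, and $h'_u=\sigma(y)$ is itself a basis element. It equals some $h_A$, and $u$ is a copy.

This completes the induction and proves (b) for all relevant $\ell$. It also shows that $D(\theta')\subset\calP_1\cap T(\theta)=D(\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Neurons with opposite signatures have opposite pre-activations. In the first layer with a mirror pair, these are nonconstant by the proof of Lemma~\ref{lem:colors}. So for gated $\sigma$, condition (b) of Theorem~\ref{thm:lifts} excludes mirror pairs in $\theta\ominus\theta'$. In both directions of the corollary, we may therefore apply Lemma~\ref{lem:colors} and Theorem~\ref{thm:rank} to $\theta\ominus\theta'$.

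By \eqref{eq:signature}, its output signatures vanish exactly when $F_{\theta'}=F_\theta$. It has as many colors as $\theta$ in each layer exactly when all nonconstant neurons of $\theta'$ are copies. Finally, $D_\ell(\theta\ominus\theta')=D_\ell(\theta)+D_\ell(\theta')$. So the ranks of $\Gamma_\ell$ agree exactly when $D_\ell(\theta')\subset D_\ell(\theta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:irreducible}}\label{app:irreducible}

For irreducible $\theta$, induction on the layers shows that Algorithm~\ref{alg} finds no constant neuron and that every color is a single neuron. We take all its signs to be $1$. For gated $\sigma$ there is no mirror pair. Hence $1$ and the $h_p$, $p\in V_\ell$, are linearly independent for each $0\leq\ell\leq L$, and $F_\theta$ is nonconstant. Since no $W^{\ell+1}$ with $\ell\geq1$ has a zero column, $\Gamma$ is diagonal with positive entries. So the error signals of $\theta$ are linearly independent. We now translate the conditions of Theorem~\ref{thm:lifts}.

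\medskip
\paragraph{\textbf{The forward equations}}
All hidden neurons of $\theta'$ are constants or copies, and $F_{\theta'}=F_\theta$, exactly when
\begin{equation}\label{eq:copy}
z'^{\ell}=P^\ell z^\ell+t^\ell\qquad(1\leq\ell\leq L+1)
\end{equation}
for some $P^\ell,t^\ell$ as in the splitting data. If \eqref{eq:copy} holds below layer $\ell$, then $h'^{\ell-1}=P^{\ell-1}h^{\ell-1}+c^{\ell-1}$. Comparing the coefficients of $1$ and the $h_p$ shows that \eqref{eq:copy} at layer $\ell$ is equivalent to \eqref{eq:F} at layer $\ell$.

\medskip
\paragraph{\textbf{The backward equations}}
Assume \eqref{eq:copy}, and let $1\leq\ell\leq L$. For $p\in V_\ell$, the signal $\delta_p$ and the signals of all copies of $p$ lie in $\sigma'(z_p)\calP_{\ell+1}$. The signals of null neurons lie in $\calP_{\ell+1}$. These spaces form a direct sum. So $D_\ell(\theta')\subset D_\ell(\theta)$ holds exactly when each copy of $p$ carries a multiple of $\delta_p$ and each null neuron carries zero.

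Let $\Delta^\ell$ be the matrix with columns $\delta_p$, $p\in V_\ell$. The last condition says that $\Delta'^{\ell}=\Delta^\ell Q^\ell$ for some $Q^\ell$ as in the splitting data. Suppose this holds at layer $\ell+1$, as it does at the output. The support of $Q^\ell$ gives $\operatorname{diag}(\sigma'(z^\ell))Q^\ell=Q^\ell\operatorname{diag}(\sigma'(z'^{\ell}))$. So by \eqref{eq:backprop},
\[
\Delta'^{\ell}-\Delta^\ell Q^\ell=\Delta^{\ell+1}\big(Q^{\ell+1}W'^{\ell+1}-W^{\ell+1}Q^\ell\big)\operatorname{diag}\big(\sigma'(z'^{\ell})\big).
\]
The columns of $\Delta^{\ell+1}$ are linearly independent, and $\sigma'(z'_u)$ is the zero function exactly when $u$ is stalled. Hence the left side vanishes if and only if \eqref{eq:B} holds at layer $\ell$. This proves the characterization.

\medskip
\paragraph{\textbf{The dimension}}
We first show that $Q^\ell P^\ell=I$. This product is diagonal. Multiply \eqref{eq:B} on the right by $P^\ell$, whose rows at stalled neurons vanish, and use \eqref{eq:F}. This gives
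\[
Q^{\ell+1}P^{\ell+1}W^{\ell+1}=W^{\ell+1}Q^\ell P^\ell .
\]
Since $W^{\ell+1}$ has no zero column, the claim follows by descending induction. In particular, $P^\ell$ and $Q^\ell$ have rank $n_\ell$.

Fix the matrices $P^\ell$, of rank $n_\ell$. In each hidden layer, fix a set of $j_\ell$ null neurons together with values $t_v$ at which $\sigma'$ vanishes, and impose \eqref{eq:B} on all other columns. There are countably many such choices, and their solution sets cover the lifts. The remaining entries of $t^\ell$, and the matrices $Q^\ell$ with $Q^\ell P^\ell=I$, range over an affine space of dimension $\sum_\ell(k_\ell-j_\ell)$.

Given a point of this space, $W'^1=P^1W^1$ is determined. For $1\leq\ell\leq L$, write $W'^{\ell+1}=P^{\ell+1}W^{\ell+1}Q^\ell+X$. The $j_\ell$ chosen columns of $X$ are free. The other columns define a linear map on $\bR^{n'_\ell-j_\ell}$, which must vanish on the image of $P^\ell$ and take values in $\ker Q^{\ell+1}$. Such maps form a space of dimension $(k_\ell-j_\ell)k_{\ell+1}$. The biases are then determined by \eqref{eq:F}. So the solutions $(Q,t,\theta')$ form an analytic manifold of dimension
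\[
\sum_{\ell=1}^L\Big[(k_\ell-j_\ell)(1+k_{\ell+1})+j_\ell n'_{\ell+1}\Big]=\sum_{\ell=1}^L\Big[k_\ell(k_{\ell+1}+1)+j_\ell(n_{\ell+1}-1)\Big].
\]
Equations \eqref{eq:F} and \eqref{eq:B} recover $t$ and $Q$ recursively as analytic functions of $\theta'$, again because $W^{\ell+1}$ has no zero column. So the projection to $\theta'$ is an embedding. If $\sigma'$ has no zero, then all $j_\ell$ vanish. Otherwise the dimension is largest at $j_\ell=k_\ell$. \qed

\section{Proof of Theorem~\ref{thm:optimistic}}\label{app:optimistic}

Let $F_{\theta'}=F_\theta$, and choose the sets $Y_\ell$ to contain the hidden pre-activations of $\theta$. For a hidden neuron $p\in V_\ell$, let $A_p$ be the set of $u\in V'_\ell$ with $z'_u=s_uz_p$. Here we allow $s_u=\pm1$ for both odd and gated $\sigma$, and only $s_u=1$ for generic $\sigma$. Put $\varepsilon_u=s_u$ if $\sigma$ is odd, and $\varepsilon_u=1$ otherwise. For an input or output neuron $p$, put $A_p=\{p\}$ and $s_p=\varepsilon_p=1$.

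For $u\in V'_\ell$ with $1\leq\ell\leq L$, expand $h'_u$ and $\sigma'(z'_u)$ over $\bK_\ell$ in the independent family of Theorem~\ref{thm:indep}(b). By oddness or \eqref{eq:reflect}, where these apply, we have the following facts.
\begin{itemize}
\item The coefficient of $\sigma(z_p)$ in $h'_u$ is $\varepsilon_u$ if $u\in A_p$, and zero otherwise. No $\sigma'(y)$ occurs in $h'_u$.
\item The coefficient of $\sigma'(z_p)$ in $\sigma'(z'_u)$ is $s_u\varepsilon_u$ if $u\in A_p$, and zero otherwise.
\end{itemize}
Let $p\in V_\ell$ be hidden, let $q\in V_{\ell+1}$ and let $v\in A_q$. Comparing the coefficients of $\sigma(z_p)$ in $z'_v=s_vz_q$ gives
\begin{equation}\label{eq:sums}
\sum_{u\in A_p}\varepsilon_uW'_{vu}=s_vW_{qp}.
\end{equation}
Every hidden $p$ has a nonzero outgoing weight. So by descending induction, all $A_p$ are nonempty. They are disjoint, and hence $n'_\ell\geq n_\ell$.

\medskip
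\paragraph{\textbf{Proof of (a)}}
Padding $\theta$ with neurons whose incoming and outgoing weights are zero gives a lift with these widths. Its rank is at most $M$. It remains to show that $R(\theta')\geq M$.

Choose $u_p\in A_p$ for every $p$. To a direction $\dot\theta\in\bR^M$ we associate the direction $\dot\theta'$ with
\begin{equation}\label{eq:direction}
\dot b'_v=s_v\dot b_q,\qquad\dot W'_{vu_p}=s_v\varepsilon_{u_p}\dot W_{qp}\qquad(v\in A_q),
\end{equation}
and with all other entries zero. Let $\dot z'_v$ be the derivative of $z'_v$ in this direction. Then
\begin{equation}\label{eq:forwardmode}
\dot z'_v=\dot b'_v+\sum_u\dot W'_{vu}h'_u+\sum_uW'_{vu}\sigma'(z'_u)\dot z'_u ,
\end{equation}
where the last sum is absent in layer $1$. By induction, $\dot z'_v\in\bK_\ell$ for $v\in V'_\ell$. We show that $\dot\theta\neq0$ implies $\dot z'_v\neq0$ for some output neuron $v$. This gives an injective linear map $\bR^M\to T(\theta')$.

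Let $m$ be the first layer in which $\dot\theta$ is nonzero. Choose $q_m\in V_m$ whose bias or incoming weights change. For $v\in A_{q_m}$ we have $\dot z'_v=s_vg$, where
\[
g=\dot b_{q_m}+\sum_{p\in V_{m-1}}\dot W_{q_mp}\,\varepsilon_{u_p}h'_{u_p}.
\]
The functions $1$ and $h'_{u_p}$ are linearly independent, so $g\neq0$. Extend $q_m$ to a path $q_m,\dots,q_{L+1}$ with nonzero weights in $\theta$.

For $m\leq j\leq L$, Theorem~\ref{thm:indep} gives a $\bK_j$-linear map $\lambda_j:\bK_{j+1}\to\bK_j$ that sends $\sigma'(z_{q_j})$ to $1$ and all other members of the independent family to $0$. By \eqref{eq:forwardmode} and the two facts above, for $v\in V'_{j+1}$,
\[
\lambda_j(\dot z'_v)=\sum_{u\in A_{q_j}}s_u\varepsilon_uW'_{vu}\,\dot z'_u .
\]
Induction on $j$, using \eqref{eq:sums}, now gives
\[
(\lambda_m\circ\dots\circ\lambda_{j-1})(\dot z'_v)=s_v\,g\prod_{i=m}^{j-1}W_{q_{i+1}q_i}\qquad(v\in A_{q_j},\ m\leq j\leq L+1).
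\]
For $j=L+1$ the right side is nonzero, as required.

\medskip
\paragraph{\textbf{Proof of (b)}}
Let $\sigma$ be odd or generic. By Lemma~\ref{lem:colors}, each $A_p$ outside the output layer is a color of $\theta'$. By \eqref{eq:signature}, for $v\in A_q$ the vector $s_va_v$ has constant entry $b_q$, entry $W_{qp}$ at the color $A_p$, and zero at all other colors.

Replace $\theta'$ by $\theta'+\tau\dot\theta'$, with $\dot\theta'$ as in \eqref{eq:direction} and $\tau\in\bR$. Compute the signatures with the old colors, signs and constant values. For $v\in A_q$, the vector $s_va_v$ changes by $\tau\dot b_q$ in its constant entry and by $\tau\dot W_{qp}$ at $A_p$. All other signatures are unchanged. By induction on the layers, the constant neurons keep their values, and $s_vz'_v$ remains the same throughout each old color. For $v\in A_q$, it equals the pre-activation of $q$ at $\theta+\tau\dot\theta$.

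Hence $F_{\theta'+\tau\dot\theta'}=F_{\theta+\tau\dot\theta}$ for all $\tau$, and so $T(\theta)\subset T(\theta')$. By (a), $R(\theta)=M$. Thus $R(\theta')=M$ exactly when $T(\theta')=T(\theta)$, which by Lemma~\ref{lem:criterion} means that $\theta'$ is a lift.

\medskip
\paragraph{\textbf{Proof of (c)}}
Start from any representation. Remove the constant neurons, replace each hidden color by one neuron whose bias and weights are $s_va_v$, and give each output neuron its signature as its bias and weights. By \eqref{eq:signature}, the function is unchanged. In each hidden layer, the weight rows are now nonzero, and the rows of $(W^\ell,b^\ell)$ are distinct, up to sign if $\sigma$ is odd.

Next, for $\ell=L,\dots,1$, delete the neurons of layer $\ell$ whose outgoing weights all vanish. This removes only zero entries from the rows of the next layer, so both properties persist. No layer becomes empty, since the function is nonconstant. The resulting parameter is irreducible. \qed

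\end{document}
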